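# Smooth Message Passing with Pruning Solves Every Tractable Finite-Valued Language in Polynomially Many Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth message passing solves an entropy-regularized linear programming relaxation of maximum a posteriori (MAP) inference. Its known guarantees for exact recovery are polynomial in the magnitude of the costs, and hence exponential in their bit length. We combine it with geometric cooling and a pruning rule, and prove that it then recovers a MAP assignment in a number of updates polynomial in the model size and logarithmic in the cost range. This holds for every finite family of finite-valued cost functions on which the relaxation is always tight, with an exponent independent of the family. By a theorem of Thapper and Živný, MAP inference is NP-hard for all other families. A global error bound cannot give this result, because its constant can be exponential. We show instead that the marginalization constraints are well conditioned on the near-optimal configurations, using a Fourier-type decomposition for sets closed under a near-unanimity operation.

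## 1 INTRODUCTION

MAP inference in a discrete graphical model asks for an assignment that minimizes a sum of local costs. The problem is NP-hard, and the standard response is to relax it to a linear program (LP) over the local polytope. General LP solvers scale poorly on these programs, so in practice one runs message passing on the dual. Entropy regularization makes the dual smooth and removes the suboptimal fixed points of the unregularized updates.

Lee, Pacchiano and Jordan (2020) asked how many smooth updates are needed to recover the true MAP assignment. They gave a bound when the LP has a unique, integral optimum. That bound and its accelerated version (Lee, Pacchiano, Bartlett and Jordan, 2020) are polynomial in the ratio of the largest cost to an optimality gap. They are therefore pseudo-polynomial, whereas an LP solver depends on this ratio at most logarithmically.

Meanwhile, it is known exactly which families of cost functions, or *languages*, admit efficient inference. For a finite-valued language, either the relaxation is tight on every model or the problem is NP-hard (Thapper and Živný, 2016). The tight languages go far beyond graph cuts. They include submodular functions on arbitrary finite lattices, bisubmodular, $k$-submodular and tree-submodular functions (Kolmogorov, Thapper and Živný, 2015), and the tractable minimum 0-extension problems (Hirai, 2016). The only polynomial-time algorithms we know of that cover all of them call a general LP solver. Can message passing do the same?

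We prove that it can. Our algorithm uses the edge update analyzed by Lee, Pacchiano and Jordan, clipped to a box. It lowers the temperature geometrically, and it discards a local configuration when clamping that configuration raises the dual bound too much. Suppose a model has $N$ variables and factors, cost range $W$, and gap $\Delta$ between its two smallest energy values. For every tight language,

$$O\big(N^6(1+\log (W/\Delta))\big)$$

updates recover the MAP assignment when it is unique. The LP optimum need not be unique, and ties cost at most a further factor of $N$.

The main obstacle is conditioning. Even for a tight language, the dual can be exponentially flat far from its maximizers. Our central technical result is that approximate marginals supported on near-optimal configurations can always be repaired cheaply. Pruning keeps the algorithm on such supports.

## 2 RELATED WORK

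Rates for smooth dual coordinate ascent were given by Meshi, Jaakkola and Globerson (2012) and in the two papers of Lee et al. cited above. Voráček and Werner (2024) proved that unregularized max-sum diffusion converges to a fixed point, although that point need not solve the LP. Savchynskyy et al. (2012) proposed decreasing the regularization adaptively. For binary submodular pairwise models, Tarlow et al. (2011) obtained polynomial time from a max-product schedule that simulates augmenting paths.

Logarithmic dependence on accuracy usually comes from network structure or from a condition number. Chen et al. (2022) proved it for Sinkhorn's algorithm with cooling, and Schmitzer (2019) combined cooling with truncation of the support. First-order methods for general LPs converge linearly at rates governed by a sharpness constant (Applegate et al., 2023) or by the circuit imbalance (Cole et al., 2024). The latter method is the closest to ours in design, since it also fixes variables in the manner of Tardos (1986). These condition numbers are exponential for local polytopes, which can encode arbitrary LPs (Průša and Werner, 2015). Section 7 shows that restricting to a tight language does not restore sharpness.

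Our pruning rule is a form of probing, familiar from singleton arc consistency and from roof duality (Rother et al., 2007). The algebraic preliminaries in Section 3.2 follow Huber, Krokhin and Powell (2014) and Thapper and Živný (2016). The link between stable rounding and near-unanimity operations is due to Dalmau, Krokhin and Manokaran (2018). Our decomposition is an analogue of that of Efron and Stein (1981) for sets that are not products. Its proof borrows the idea of dismantling a near-unanimity structure, used for graphs by Larose, Loten and Zádori (2005). To our knowledge, the decomposition, the resulting repair theorem and the convergence guarantee are new.

## 3 BACKGROUND

### 3.1 Models and the Local Polytope

Let $\chi$ be a set of $d\ge2$ labels. A *language* $\Gamma$ is a finite set of functions $f:\chi^r\to\mathbb Z$ with $r\le k$. A *model* over $\Gamma$ has $n$ variables and a collection of factors. Each factor $c$ has a scope of variables and a cost $C_c=w_cf_c$, where $w_c\ge0$ and $f_c\in\Gamma$. Write

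$$E(x)=\sum_c C_c(x_c),\qquad E^*=\min_x E(x),\qquad W=\sum_c(\max C_c-\min C_c).$$

A *region* $a$ is a variable or a factor, $\chi^a$ is its set of configurations, and $N$ is the number of regions. Unary costs count as factors, so $C_i=0$ for each variable $i$. An *incidence* is a pair $(c,i)$ with $i$ in the scope of $c$.

A *support* $B$ consists of a nonempty set $B_a\subseteq\chi^a$ for each region. A *pseudo-marginal* $\mu$ on $B$ consists of a distribution $\mu_a$ on each $B_a$. Its *slack* $\nu(\mu)$ has one block $\nu_{ci}=\pi_i\mu_c-\mu_i$ per incidence, where $\pi_i$ denotes projection to variable $i$. The local polytope $\mathbb L$ is the set of pseudo-marginals with zero slack, and the relaxation is

$$\min\ \langle C,\mu\rangle\quad\text{s.t.}\quad\mu\in\mathbb L. \tag{LP}$$

Messages $\lambda_{ci}\in\mathbb R^\chi$ act on a cost vector $\theta$ by

$$\theta^\lambda_c(t)=\theta_c(t)+\sum_{i\in c}\lambda_{ci}(t_i),\qquad \theta^\lambda_i(z)=\theta_i(z)-\sum_{c\ni i}\lambda_{ci}(z).$$

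Thus $\langle\theta^\lambda,\mu\rangle=\langle\theta,\mu\rangle+\langle\lambda,\nu(\mu)\rangle$. A vector $\theta=C^\lambda$ is a *reparametrization*. Its dual bound on $B$ is

$$\Lambda_B(\theta)=\sum_a\min_{t\in B_a}\theta_a(t).$$

We say that an assignment $x$ *lies in* $B$ if $x_a\in B_a$ for all $a$. In that case $\Lambda_B(\theta)\le E(x)$. By the minimax theorem, bounding the messages is the same as penalizing the slack:

$$\Lambda_B^D(\theta):=\max_{\|\lambda\|_\infty\le D}\Lambda_B(\theta^\lambda)=\min_{\mu\text{ on }B}\ \langle\theta,\mu\rangle+D\|\nu(\mu)\|_1. \tag{1}$$

Finally, define the *excess* of a configuration and the corresponding sublevel supports:

$$e_a(t)=\min_{x:\,x_a=t}E(x)-E^*,\qquad S_a(s)=\{t: e_a(t)\le s\}.$$

An assignment attaining $e_a(t)$ is a *witness* for $(a,t)$. It lies in $S(e_a(t))$. In particular, $\pi_iS_c(s)=S_i(s)$ for every incidence.

### 3.2 Tight Languages

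A *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on operations $g:\chi^m\to\chi$ such that

$$\mathbb E_{g\sim\omega}\,f\big(g(t^1,\dots,t^m)\big)\le\frac1m\sum_{j=1}^m f(t^j) \tag{2}$$

for all $f\in\Gamma$ and all tuples $t^j$, with $g$ applied coordinatewise. An operation is *symmetric* if it ignores the order of its arguments, and *idempotent* if $g(z,\dots,z)=z$. We apply these words to $\omega$ when they hold throughout its support. An operation of arity $m\ge3$ is *near-unanimity* if it returns $z$ whenever at least $m-1$ arguments equal $z$.

Call $\Gamma$ *tight* if it has a symmetric fractional polymorphism of every arity. We use two published results.

- $\Gamma$ is tight if and only if (LP) has value $E^*$ on every model over $\Gamma$. A symmetric fractional polymorphism of arity two suffices (Kolmogorov, Thapper and Živný, 2015).
- If $\Gamma$ is not tight, MAP inference over $\Gamma$ is NP-hard (Thapper and Živný, 2016).

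A language is a *core* if its unary fractional polymorphisms are supported on permutations. Any map $h$ in the support of a unary fractional polymorphism preserves optimality, both of assignments and of points of (LP). If $h$ is not a permutation, we can therefore restrict the labels to $h(\chi)$. Repeating this produces a core, depends only on $\Gamma$, and preserves tightness. A one-label core is trivial. From now on $\Gamma$ is a tight core.

The next two lemmas are proved in Appendix A. Constants $\kappa_0,\kappa_1,\kappa_2$ depend only on $\Gamma$.

**Lemma 1.** *There are idempotent symmetric fractional polymorphisms $\omega_m$ of every arity $m$, and a constant $\kappa_0$, such that for all $y\in\chi^m$ and $z\in\chi$,*

$$\Pr_{g\sim\omega_m}[g(y)\ne z]\le\kappa_0\,\frac{|\{j:y_j\ne z\}|}{m}.$$

*Some $\omega_m$ has a near-unanimity operation in its support.*

Fix such a near-unanimity operation $g$. From here on we use only that each $C_c$ has arity at most $k$ and satisfies (2) for every $\omega_m$. This property survives identifying variables, so we may assume that scopes have no repetitions. By idempotence, it also survives substituting a label for a variable.

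Call a support $R$ *closed* if each $R_a$ is closed under $g$ and $\pi_iR_c=R_i$ for every incidence.

**Lemma 2.** *(a) There is $\kappa_1\ge1$ such that, for every $s\ge0$, some closed support $R$ satisfies $S(s)\subseteq R\subseteq S(\kappa_1s)$.*

*(b) Every $\mu\in\mathbb L$ satisfies $\langle C,\mu\rangle\ge E^*$ and, for all $(a,t)$,*

$$e_a(t)\le\langle C,\mu\rangle-E^*+k\kappa_0\big(1-\mu_a(t)\big)\,e_a(t).$$

## 4 MAP RELAXATIONS ON RESTRICTED SUPPORTS

This section contains our first main contribution. It shows that, on near-optimal configurations, short messages suffice to solve the dual exactly.

### 4.1 Repairing the Slack

An *algebra* here is a finite nonempty set $R$ with a near-unanimity operation. A *congruence* is an equivalence relation $\gamma$ preserved by the operation. The quotient $R/\gamma$ is again an algebra.

For an algebra $A$, let $U(A)\subseteq\mathbb R^A$ consist of the vectors that sum to zero on every class of every congruence other than equality. If $|A|=1$, then $U(A)=\mathbb R$. For $\mu\in\mathbb R^R$, define the *coefficient* $\widehat\mu(\gamma)$ by pushing $\mu$ forward to $R/\gamma$ and projecting orthogonally onto $U(R/\gamma)$.

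**Proposition 1.** *For every algebra $R$, the map $\mu\mapsto(\widehat\mu(\gamma))_\gamma$ is a linear isomorphism*

$$\mathbb R^R\longrightarrow\bigoplus_\gamma U(R/\gamma),$$

*where $\gamma$ ranges over the congruences of $R$.*

The proof is in Appendix B. The content is that the coefficients can be chosen independently. This fails for general families of partitions. On $\{100,010,001\}$, for example, the three coordinate marginals must have means summing to one, and such additive relations are what allow local polytopes to encode arbitrary LPs. In the coordinates of Proposition 1, every marginalization constraint merely equates pairs of coefficients.

**Theorem 1.** *There is $\kappa_2\ge1$ with the following property. For every closed support $R$ and every pseudo-marginal $\mu$ on $R$, there are vectors $\widetilde\mu_a\in\mathbb R^{R_a}$, each summing to one but possibly with negative entries, such that*

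$$\nu(\widetilde\mu)=0\qquad\text{and}\qquad\max_a\|\widetilde\mu_a-\mu_a\|_1\le\kappa_2\|\nu(\mu)\|_1.$$

*Proof.* For an incidence $(c,i)$, the projection $R_c\to R_i$ is a surjective homomorphism. A congruence $\gamma$ of $R_i$ therefore pulls back to a congruence $\gamma^c$ of $R_c$, with $R_c/\gamma^c\cong R_i/\gamma$. Under this isomorphism,

$$\widehat{\nu_{ci}}(\gamma)=\widehat{\mu_c}(\gamma^c)-\widehat{\mu_i}(\gamma). \tag{3}$$

The Euclidean norm of (3) is at most $\|\nu_{ci}\|_1$. By Proposition 1, $\nu_{ci}=0$ if and only if (3) vanishes for all $\gamma$.

Form a graph whose nodes are the pairs $(a,\gamma)$, with $\gamma$ a congruence of $R_a$. Join $(i,\gamma)$ to $(c,\gamma^c)$ for every incidence $(c,i)$. The norms of the discrepancies (3), summed over all edges, are at most $\beta:=d^d\|\nu(\mu)\|_1$.

Consider a component with at least one edge. A rooted spanning tree identifies all its quotients with one algebra $A$, and $|A|\le d$. Each remaining edge then carries an automorphism of $A$. Let $H$ be the group these generate, and let $y$ be the coefficient at the root.

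Every coefficient in the component is within $\beta$ of $y$. Hence $\|hy-y\|_2\le3\beta$ for each generator $h$. Every element of $H$ is a product of at most $d!$ generators, so the average $\bar y$ of $hy$ over $H$ is within $3\,d!\,\beta$ of $y$. This average is $H$-invariant. It lies in $U(A)$, because automorphisms permute the congruences.

Replace every coefficient in the component by $\bar y$, do this in each such component, and leave isolated nodes unchanged. Now (3) vanishes on all edges, and each coefficient has moved by at most $(3\,d!+1)\beta$. The coefficients of the one-class congruences are the total masses, which remain equal to one.

Define $\widetilde\mu_a$ by inverting the isomorphism of Proposition 1. There are only finitely many subsets of $\chi^r$ with $r\le k$, so these inverse maps have uniformly bounded norms. ∎

### 4.2 Approximation Error

A reparametrization $\theta$ is *flat at scale $s$* if each $\theta_a$ varies by at most $2\kappa_1s$ on $S_a(\kappa_1s)$. Its values elsewhere are unrestricted. Put

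$$\kappa_\Gamma=2(\kappa_1+k\kappa_0)\,d^k\kappa_2.$$

**Theorem 2.** *Let $\theta$ be flat at scale $s$, let $B\subseteq S(s)$ be a support, and let $D\ge\kappa_\Gamma Ns$. Then $\Lambda^D_B(\theta)\ge E^*$. If $B_a=\{t\}$ for some region $a$, then*

$$\Lambda^D_B(\theta)\ge E^*+e_a(t).$$

The required radius $D$ is proportional to $s$, however large the original costs are.

*Proof.* Let $\mu$ attain the minimum in (1). Apply Theorem 1 to $\mu$ on the closed support $R$ from Lemma 2(a). Write $\xi=\kappa_2\|\nu(\mu)\|_1$ and $\rho=Nd^k\xi$. Each block of $\widetilde\mu-\mu$ sums to zero and is supported in $S(\kappa_1s)$. Since $\widetilde\mu$ has zero slack, flatness gives

$$\langle C,\widetilde\mu\rangle=\langle\theta,\widetilde\mu\rangle\le\langle\theta,\mu\rangle+N\xi\kappa_1s\le\langle\theta,\mu\rangle+\rho\kappa_1s.$$

Next we remove the negative entries. Choose a witness for each of the at most $Nd^k$ configurations in $R$, and let $\sigma\in\mathbb L$ be the average of these integral points. Then $\sigma\ge1/(Nd^k)$ on $R$, and $\langle C,\sigma\rangle\le E^*+\kappa_1s$. All entries of $\widetilde\mu$ are at least $-\xi$, so

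$$\bar\mu=\frac{\widetilde\mu+\rho\sigma}{1+\rho}\in\mathbb L.$$

By Lemma 2(b) and the preceding bounds,

$$0\le\langle C,\bar\mu\rangle-E^*\le(1+\rho)\big(\langle C,\bar\mu\rangle-E^*\big)\le\langle\theta,\mu\rangle-E^*+2\kappa_1\rho s.$$

The choice of $D$ gives $D\|\nu(\mu)\|_1\ge2(\kappa_1+k\kappa_0)\rho s$. Therefore

$$\Lambda_B^D(\theta)-E^*\ \ge\ \langle C,\bar\mu\rangle-E^*+2k\kappa_0\rho s\ \ge\ 0. \tag{4}$$

If $B_a=\{t\}$, then $\mu_a(t)=1$, so $1-\bar\mu_a(t)\le\xi+\rho\le2\rho$. Also $e_a(t)\le s$. By Lemma 2(b), the middle expression in (4) is at least $e_a(t)$. ∎

## 5 SMOOTH MESSAGE PASSING

Fix $\theta$, a support $B$ and a regularization constant $\eta$. The entropy-regularized dual is the concave function

$$F(\lambda)=-\frac1\eta\sum_a\log\sum_{t\in B_a}e^{-\eta\theta_a^\lambda(t)}.$$

Its gradient is the slack of the beliefs $\mu_a\propto e^{-\eta\theta^\lambda_a}$ on $B_a$. For an incidence $(c,i)$, write $p=\pi_i\mu_c$ and $q=\mu_i$. Since $-\log y\ge1-y$, adding $u$ to $\lambda_{ci}$ increases $F$ by at least

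$$G_{ci}(u)=\frac1\eta\sum_{z\in\chi}\Big[p(z)\big(1-e^{-\eta u(z)}\big)+q(z)\big(1-e^{\eta u(z)}\big)\Big].$$

This function is concave and separable. Subject to $\|\lambda_{ci}+u\|_\infty\le D$, it is maximized by the update

$$\lambda_{ci}(z)\leftarrow\operatorname{clip}_{[-D,D]}\Big(\lambda_{ci}(z)+\frac1{2\eta}\log\frac{p(z)}{q(z)}\Big), \tag{5}$$

with no change when $p(z)=q(z)=0$. We call the maximum value the *gain* of the incidence. Without clipping, (5) is the edge-based message passing (EMP) update of Lee, Pacchiano and Jordan (2020), and $\eta$ times the gain is their Hellinger improvement.

**Algorithm 1: EMP-box$(\theta,B,D,\epsilon)$**

1. Set $\eta=2kN(\log d)/\epsilon$ and $\lambda=0$.
2. Repeat $\lceil64\eta(kND)^2/\epsilon\rceil$ times: apply (5) to an incidence of largest gain.
3. Return $\theta^\lambda$.

The outer loop cools and prunes. Let $B[a,t]$ be the support obtained from $B$ by replacing $B_a$ with $\{t\}$.

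**Algorithm 2: EMP-prune$(C,\kappa,\Delta)$**

1. Set $\theta=C$, $s=W$, and $B_a=\chi^a$ for all $a$.
2. While $s\ge\Delta$, perform the following *phase*:
   - Set $D=\kappa Ns$ and $\epsilon=s/(4\kappa)$.
   - Compute $\theta'=\text{EMP-box}(\theta,B,D,\epsilon)$ and $b=\Lambda_B(\theta')$.
   - For each $a$ and $t\in B_a$, compute $b_{a,t}=\Lambda_{B[a,t]}\big(\text{EMP-box}(\theta,B[a,t],D,\epsilon)\big)$.
   - Delete from $B$ all $(a,t)$ with $b_{a,t}>b+3\epsilon$.
   - Set $\theta\leftarrow\theta'$ and $s\leftarrow s/\kappa$.
3. Return $B$.

Polymorphisms and congruences appear only in the analysis. Once the labels are restricted to a core, the algorithm needs only a sufficiently large number $\kappa$.

## 6 THEORETICAL ANALYSIS

We begin with the inner loop. The proof, in Appendix C, is a standard coordinate ascent argument.

**Lemma 3.** *If $D\ge\epsilon$, Algorithm 1 makes $O(N^3(D/\epsilon)^2)$ updates and returns $\theta'$ with $\Lambda_B(\theta')\ge\Lambda_B^D(\theta)-\epsilon$.*

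Here and below, $O(\cdot)$ hides factors depending only on $\Gamma$. The next theorem shows that each phase restores the hypotheses of Theorem 2 at a smaller scale, so errors do not accumulate.

**Theorem 3.** *Let $\kappa\ge\kappa_\Gamma$. Initially and after every phase of Algorithm 2, $\theta$ is flat at scale $s$ and*

$$S(s/2)\subseteq B\subseteq S(s).$$

*After every phase, $E^*-s/4\le b\le E^*$. Each phase makes $O(\kappa^4N^6)$ updates.*

*Proof.* Initially every excess is at most $W$ and every $C_a$ varies by at most $W$, so both invariants hold. Suppose they hold at scale $s$, and let $s'=s/\kappa=4\epsilon$.

*Dual bounds.* Every MAP assignment lies in $B$. Together with Theorem 2 and Lemma 3, this gives

$$E^*-\epsilon\le b\le E^*,\qquad b_{a,t}\ge E^*+e_a(t)-\epsilon.$$

*Survivors have small excess.* If $(a,t)$ survives, then $E^*+e_a(t)-\epsilon\le b+3\epsilon\le E^*+3\epsilon$. Thus $e_a(t)\le s'$.

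*Configurations of small excess survive.* If $e_a(t)\le s'/2=2\epsilon$, a witness lies in $S(s/2)\subseteq B$, and hence in $B[a,t]$. Therefore $b_{a,t}\le E^*+2\epsilon\le b+3\epsilon$.

*Flatness.* Let $e_a(t)\le\kappa_1s'$. Since $\kappa\ge2\kappa_1$, a witness $x$ lies in the support $B$ used during this phase. Now

$$\sum_{a'}\Big(\theta'_{a'}(x_{a'})-\min_{B_{a'}}\theta'_{a'}\Big)=E(x)-b\le\kappa_1s'+\epsilon\le2\kappa_1s',$$

and every summand is nonnegative. Hence $0\le\theta'_a(t)-\min_{B_a}\theta'_a\le2\kappa_1s'$, so $\theta'$ is flat at scale $s'$.

Finally, a phase calls Algorithm 1 at most $Nd^k+1$ times, each with $D/\epsilon=4\kappa^2N$. ∎

We can now state the main result.

**Theorem 4.** *Let $\Gamma$ be a tight language, with labels restricted to a core, and let $\kappa=\kappa_\Gamma$.*

*(a) Consider a model with real weights $w_c\ge0$. Let $0<\Delta\le W$ be at most the smallest positive value of $E(x)-E^*$. After*

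$$O\big(N^6(1+\log(W/\Delta))\big)$$

*updates, Algorithm 2 returns exactly the configurations that occur in MAP assignments. If the MAP assignment $x^*$ is unique, it returns $B_i=\{x_i^*\}$ for every variable.*

*(b) For integer weights, with or without ties, at most $n$ runs of Algorithm 2 produce a MAP assignment, using $O(nN^6\log(2+W))$ updates in total.*

*Proof.* (a) The algorithm stops after $1+\lfloor\log_\kappa(W/\Delta)\rfloor$ phases with $s<\Delta$. Then $S(s/2)=S(s)=S(0)$, so $B=S(0)$ by Theorem 3.

(b) Run with $\Delta=1$, and substitute any surviving label for the first variable. That label extends to a MAP assignment. The new model has integer costs and range at most $W$, and it still satisfies (2) for every $\omega_m$. The same constants therefore apply, and we repeat. ∎

**Corollary 1.** *For every language $\Gamma$, either MAP inference is NP-hard, or smooth message passing with cooling and pruning solves every model with integer weights in a number of updates polynomial in $N$ and in the bit length of the weights.*

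Taking $\kappa=N$ gives a single polynomial schedule that is valid for every tight core once $N\ge\kappa_\Gamma$. Also, the proof of Theorem 3 uses only the accuracy guarantee of Lemma 3 and the fact that the inner loop returns a reparametrization. Any approximate solver for (1) can therefore replace Algorithm 1.

## 7 AN ILL-CONDITIONED EXAMPLE

The usual analysis of cooling needs a global error bound: a point with dual gap $\delta$ should be within $\operatorname{poly}(N)\,\delta$ of an optimum. We show that this fails for a fixed tight language, even with pairwise costs and unit weights. Write $\operatorname{gap}(\theta)=E^*-\Lambda_B(\theta)$ for the full support $B$.

**Proposition 2.** *There is a tight core with four labels such that, for every $\ell\ge2$, some model with $O(\ell)$ regions has a reparametrization $\theta$ satisfying*

$$\operatorname{gap}(\theta)\le2^{-\ell},\qquad \operatorname{gap}(\theta^\lambda)\ge2^{-\ell-1}\ \text{ whenever }\|\lambda\|_\infty\le1/24.$$

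*Proof.* Let $\operatorname{dist}$ be the metric of the star with center $0$ and leaves $1,2,3$, and let $\tau$ swap $1$ and $2$. The language consists of the unary functions $\operatorname{dist}(\cdot,z)$ and

$$\operatorname{dist}(x,y),\qquad \operatorname{dist}(\tau x,y),\qquad f(x,y)=\max\{0,\operatorname{dist}(x,3)+\operatorname{dist}(y,1)-2\}.$$

These functions are 3-submodular. The binary ones are twice the relaxations of permutation constraints and of $(x=3)\vee(y=1)$ given by Iwata, Wahlström and Yoshida (2016). The language thus has a binary symmetric fractional polymorphism and is tight. The unary functions make it a core.

Take separate factors $\operatorname{dist}(x_j,y_j)$ and $\operatorname{dist}(\tau x_j,y_j)$ for $j\le\ell$, and $f(x_j,x_{j+1})$ for $j<\ell$. Then $E^*=0$. For $\mu\in\mathbb L$, let $p_j$ be the marginal of $x_j$. Let $v_j$ be the cost of the two distance factors at $j$, and $v_j'$ the cost of $f(x_j,x_{j+1})$. Set $p_{\ell+1}(1)=1$ and $v'_\ell=0$. Then

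$$p_j(1)\le p_j(2)+v_j,\qquad p_j(1)+p_j(2)\le p_{j+1}(1)+v_j'.$$

Adding and iterating gives $p_1(1)\le2^{-\ell}+\langle C,\mu\rangle$.

Subtract one from the cost of label $1$ at $x_1$. By LP duality, the modified costs have a reparametrization with dual bound at least $-2^{-\ell}$. Add the unit back to obtain $\theta$, which has gap at most $2^{-\ell}$. Its bound cannot exceed $0$, so the minimum at $x_1$ rose by at most $2^{-\ell}$. Hence

$$h(\theta):=\theta_{x_1}(1)-\min\theta_{x_1}\ge1-2^{-\ell}\ge3/4.$$

On the other hand, $\mathbb L$ has a point of cost zero with $p_j(1)=p_j(2)=2^{j-\ell-1}$ and the remaining mass on label $3$. To construct it, give $y_j$ the same marginal as $x_j$, and couple the event $x_j\in\{1,2\}$ with the event $x_{j+1}=1$. Evaluating any reparametrization $\theta'$ at this point gives $\operatorname{gap}(\theta')\ge2^{-\ell}h(\theta')$. Since $x_1$ has three incidences, messages bounded by $1/24$ change $h$ by at most $1/4$. ∎

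The difficulty comes from labels that occur in fractional optima but in no integral optimum. Their reduced costs vanish at every dual optimum, but clamping exposes them. This is why Algorithm 2 prunes by clamping.

## 8 CONCLUSION

With cooling and pruning, smooth message passing solves every tight finite-valued language in a number of updates polynomial in the input length. Unless P = NP, no polynomial-time algorithm solves any other finite-valued language. The reason is structural: near-optimal configurations are approximately closed under a near-unanimity operation, and on closed supports the marginalization constraints reduce to equalities along a graph.

We have not optimized the exponent or the constant $\kappa_\Gamma$, and we make no claim about practical speed. Proposition 2 rules out a global error bound, but it does not show that cooling without pruning is slow from the standard initialization. That question remains open. So does the extension to languages with hard constraints, which need not have a near-unanimity operation.

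## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

*Idempotence.* Take a symmetric fractional polymorphism of arity $m$. For $g$ in its support, let $g_0(z)=g(z,\dots,z)$. The law of $g_0$ is a unary fractional polymorphism, so each $g_0$ is a permutation.

The Markov chain $t\mapsto g_0(t)$ on tuples is therefore doubly stochastic, and all its states are recurrent. By (2), each $f\in\Gamma$ is superharmonic for this chain, hence constant on its communicating classes. Thus $f\circ g_0=f$. Replacing each $g$ by $g_0^{-1}\circ g$ gives an idempotent symmetric fractional polymorphism $\omega_m$.

*Stability.* No unary fractional polymorphism puts weight on a non-injective map. By Farkas' lemma, there are $\alpha_{f,t}\ge0$ such that

$$\Psi(h)=\sum_{f,t}\alpha_{f,t}\big(f(h(t))-f(t)\big)\ge1$$

for every non-injective $h:\chi\to\chi$. Let $h_{z,y}$ send $z$ to $y$ and fix the other labels, and put $u_z(y)=\Psi(h_{z,y})$. Then $u_z(z)=0$, and $u_z(y)\ge1$ for $y\ne z$.

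For idempotent $g$, we have $h_{z,g(y_1,\dots,y_m)}(t)=g(h_{z,y_1}(t),\dots,h_{z,y_m}(t))$. So $u_z$ satisfies (2) for $\omega_m$, and for $y\in\chi^m$,

$$\Pr[g(y)\ne z]\le\mathbb E\,u_z(g(y))\le\frac1m\sum_ju_z(y_j).$$

The stated bound follows with $\kappa_0=\max_z\|u_z\|_\infty$.

*Near-unanimity.* Choose $m\ge3$ with $m>\kappa_0d^2$. By a union bound over pairs of labels, some $g$ in the support of $\omega_m$ satisfies $g(z,\dots,z,z')=z$ for all $z,z'$. Being symmetric, it is a near-unanimity operation. ∎

### A.2 Proof of Lemma 2

(a) Let $p=\omega_m(g)>0$ be the weight of the fixed near-unanimity operation. If $x^1,\dots,x^m$ have energy at most $E^*+s$, then (2) and $E\ge E^*$ give

$$E(g(x^1,\dots,x^m))-E^*\le s/p.$$

Applied to witnesses, this shows that $g$ maps $S_a(s)^m$ into $S_a(s/p)$.

Let $R_a$ be the closure of $S_a(s)$ under $g$. It is reached within $d^k$ rounds, so $R_a\subseteq S_a(\kappa_1s)$ with $\kappa_1=p^{-d^k}$. Closure commutes with projection, and $\pi_iS_c(s)=S_i(s)$. Hence $\pi_iR_c=R_i$.

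(b) Rational points are dense in $\mathbb L$, so it suffices to treat $\mu$ with a common denominator $m$. Draw $g'\sim\omega_m$. Let $x_i$ be the value of $g'$ on a list containing each label $z$ exactly $m\mu_i(z)$ times.

By symmetry and zero slack, $x_c$ is the value of $g'$ on a list containing each tuple $t$ exactly $m\mu_c(t)$ times. Thus (2) gives $E^*\le\mathbb E\,E(x)\le\langle C,\mu\rangle$. Consequently

$$\Pr[x_a=t]\,e_a(t)\le\langle C,\mu\rangle-E^*.$$

By Lemma 1, $\Pr[x_a\ne t]\le\sum_{i\in a}\kappa_0(1-\mu_i(t_i))\le k\kappa_0(1-\mu_a(t))$. The two inequalities give the claim. ∎

## B Proof of Proposition 1

We use one fact from universal algebra: the congruence lattice of an algebra with a near-unanimity operation is distributive (Mitschke, 1978). Its meet is intersection, and its join $\vee$ is the transitive closure of the union.

Let $R$ be an algebra with operation $g$ of arity $m$. A map $r:R\to R$ is *compatible* if $x\mathrel\gamma y$ implies $r(x)\mathrel\gamma r(y)$ for every congruence $\gamma$. We first fold one part of $R$ onto the rest, and then use folds to build a basis.

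### B.1 Folding

**Lemma 4.** *If $|R|>1$, there are a nonempty proper subset $X$, closed under $g$, and a compatible map $r$ that fixes $R\setminus X$ pointwise and maps $X$ into $R\setminus X$. Moreover, every congruence $\gamma$ satisfies one of the following:*

1. *$x\mathrel\gamma r(x)$ for all $x$;*
2. *$X$ is a union of $\gamma$-classes.*

*Proof.* Call $r$ a *$\beta$-move* if it is compatible, is not the identity, and satisfies $x\mathrel\beta r(x)$ for all $x$. Constant maps are moves for the one-class congruence. Choose a minimal congruence $\beta$ that has a move $r$.

Let $\mathcal G$ be the set of congruences that do not contain $\beta$, and let $\alpha$ be their join. Let $X$ be the $\alpha$-class of a point moved by $r$. It is closed under $g$ by idempotence. We use the following observation.

> $(*)$ If $p:X\to R$ preserves every $\gamma\in\mathcal G$ and $x\mathrel\beta p(x)$ for all $x\in X$, then its extension by the identity is compatible.

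Indeed, each class of a congruence in $\mathcal G$ lies inside or outside $X$. Every other congruence contains $\beta$, and the extension keeps each point in its own class.

Since $r$ is compatible, $r(X)$ lies in a single $\alpha$-class. If that class is not $X$, the extension of $r|_X$ proves the lemma: congruences containing $\beta$ satisfy 1, and those in $\mathcal G$ satisfy 2. So suppose that $r(X)\subseteq X$. We will contradict the minimality of $\beta$.

Let $Z$ be the set of maps $X\to X$ satisfying the hypotheses of $(*)$. It is an algebra under pointwise application of $g$. It contains the identity and the different map $r|_X$.

For $\gamma\in\mathcal G$, let $\gamma^Z$ relate two maps whose values are $\gamma$-related at every point. For $x\in X$, let $\varepsilon_x$ relate two maps that agree at $x$. These are congruences of $Z$. Put $\vartheta=\bigvee_{\gamma\in\mathcal G}\gamma^Z$.

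We claim that $\vartheta\vee\varepsilon_x$ has a single class for each $x$. Given $p,p'\in Z$, $y\in X$ and $1\le j\le m$, define

$$q_{j,y}(z)=g\big(p'(z),\dots,p'(z),\,y,\,p(z),\dots,p(z)\big),$$

with $y$ in position $j$. This map preserves each $\gamma\in\mathcal G$. Also $q_{j,y}(z)$ is $\beta$-related to $g(z,\dots,y,\dots,z)=z$. Hence $q_{j,y}\in Z$. These maps have three properties.

- For fixed $j$, all the $q_{j,y}$ are $\vartheta$-related, because any two points of $X$ are joined by a chain of relations in $\mathcal G$.
- The maps $q_{j,p'(x)}$ and $q_{j+1,p(x)}$ agree at $x$.
- By near-unanimity, $q_{1,y}=p$ and $q_{m,y}=p'$.

Together they link $p$ to $p'$, which proves the claim.

The intersection of the $\varepsilon_x$ is equality, so distributivity gives

$$\vartheta=\vartheta\vee\bigcap_x\varepsilon_x=\bigcap_x(\vartheta\vee\varepsilon_x).$$

Thus $\vartheta$ has a single class. In particular, some $p\in Z$ other than the identity is $\gamma^Z$-related to the identity, for a single $\gamma\in\mathcal G$. By $(*)$, its extension is a $(\beta\cap\gamma)$-move. But $\beta\cap\gamma\subsetneq\beta$, a contradiction. ∎

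### B.2 A Common Basis

For an equivalence relation $\gamma$, let $K_\gamma=\operatorname{span}\{\delta_x-\delta_y:x\mathrel\gamma y\}$, where $\delta_x$ is a standard basis vector.

**Lemma 5.** *There is a basis of $\mathbb R^R$ such that, for every congruence $\gamma$, the space $K_\gamma$ is spanned by a subset of the basis.*

*Proof.* We induct on $|R|$, the case $|R|=1$ being trivial. Take $X$ and $r$ from Lemma 4, and put $R'=R\setminus X$. Both $(X,g)$ and $(R',r\circ g)$ are smaller algebras. Every congruence of $R$ restricts to a congruence of each.

The linear map $P\delta_x=\delta_{r(x)}$ is a projection that preserves every $K_\gamma$. Therefore

$$\mathbb R^R=\mathbb R^{R'}\oplus(I-P)\mathbb R^X,\qquad K_\gamma=K_{\gamma|R'}\oplus(I-P)K_\gamma,$$

and $I-P$ is injective on $\mathbb R^X$. In case 1 of Lemma 4, $(I-P)K_\gamma=(I-P)\mathbb R^X$. In case 2, $(I-P)K_\gamma=(I-P)K_{\gamma|X}$. The basis for $R'$, together with the image under $I-P$ of the basis for $X$, has the required property. ∎

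### B.3 Independence of the Coefficients

Let $V_\gamma=K_\gamma^\perp$, the space of functions constant on the classes of $\gamma$. By Lemma 5, each $V_\gamma$ is spanned by a subset of the dual basis. Intersections of these spaces therefore distribute over their sums. Also $V_\gamma\cap V_{\gamma'}=V_{\gamma\vee\gamma'}$.

Let $U_\gamma\subseteq V_\gamma$ be the pullback of $U(R/\gamma)$. The congruences of $R/\gamma$ correspond to the congruences of $R$ containing $\gamma$. By the definition of $U$,

$$V_\gamma=U_\gamma\oplus\sum_{\gamma'\supsetneq\gamma}V_{\gamma'}. \tag{6}$$

Downward induction in (6) shows that the spaces $U_\gamma$ span $\mathbb R^R$.

Suppose $\sum_\gamma u_\gamma=0$, with $u_\gamma\in U_\gamma$ not all zero. Choose $\gamma$ minimal with $u_\gamma\ne0$. Then

$$u_\gamma\in V_\gamma\cap\sum_{\gamma'\not\subseteq\gamma}V_{\gamma'}=\sum_{\gamma'\not\subseteq\gamma}V_{\gamma\vee\gamma'}\subseteq\sum_{\gamma'\supsetneq\gamma}V_{\gamma'},$$

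which contradicts (6). Hence $\mathbb R^R=\bigoplus_\gamma U_\gamma$.

So the map $\bigoplus_\gamma U(R/\gamma)\to\mathbb R^R$ that sums pullbacks is an isomorphism. Its adjoint is $\mu\mapsto(\widehat\mu(\gamma))_\gamma$, which is therefore an isomorphism too. ∎

## C Proof of Lemma 3

Let $\lambda^*$ maximize $F$ on the box $\|\lambda\|_\infty\le D$. At the current iterate, put $\delta=F(\lambda^*)-F(\lambda)$ and $v=\lambda^*-\lambda$, so $\|v\|_\infty\le2D$. By concavity, one of the at most $kN$ incidences satisfies

$$\langle\nu_{ci},v_{ci}\rangle\ge h:=\frac{\delta}{kN}.$$

Since $\|\nu_{ci}\|_1\le2$, we have $h\le4D$. Let $\tau=h/(16\eta D^2)$ and $u=\tau v_{ci}$. As $\eta D\ge1$, we have $\tau\le1$, so this step stays in the box. Also $\eta\|u\|_\infty\le1/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$G_{ci}(u)\ge\tau h-8\eta D^2\tau^2=\frac{\delta^2}{A},\qquad A=32\eta(kND)^2.$$

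The chosen update gains at least this much. Thus $\delta_{j+1}\le\delta_j-\delta_j^2/A$, which implies $\delta_j\le A/j$. After $\lceil2A/\epsilon\rceil=O(N^3(D/\epsilon)^2)$ updates, $\delta\le\epsilon/2$.

Finally, $0\le\Lambda_B(\theta^\lambda)-F(\lambda)\le kN(\log d)/\eta=\epsilon/2$ for every $\lambda$. The output therefore satisfies

$$\Lambda_B(\theta')\ge F(\lambda^*)-\epsilon/2\ge\Lambda_B^D(\theta)-\epsilon.\qquad∎$$
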